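# The K edge-disjoint L-paths polyhedron beyond three hops

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the hop-indexed formulation of the problem of joining two nodes by $K$ edge-disjoint simple paths with at most $L$ edges each. For $L=3$, Botton, Fortz and Gouveia showed that it is exact for non-negative costs, and they extended it to a compact complete description when $K=2$. We show that, in the same variables, neither result holds for any fixed $K\ge2$ and $L\ge4$, whichever polynomial family of valid inequalities is added. On the complete graph with $n$ inner nodes, the integrality gap for non-negative costs remains at least $2-o(1)$ for $K=2$ and $\Omega(\sqrt{n/\log n})$ for $K=3$. For $K\ge4$, a finite gap takes $2^{\Theta(n)}$ inequalities. For $L=4$, the polyhedron has $n^{(1+o(1))n}$ facets, all of which can be written with bounded integer coefficients. For $L\ge5$, it has $n^{\Theta(n)}$ facets, and the largest coefficient needed is $2^{\Theta(n)}$.

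**Keywords** Hop constraints, Layered graphs, Facets, Integrality gap

## 1 Introduction

Let $o$ and $d$ be two nodes of an undirected graph with edge costs. We look for a cheapest set of $K$ edge-disjoint paths from $o$ to $d$, none of which has more than $L$ edges. In network design, $K$ measures protection against link failures and $L$ bounds the delay. A standard model sends $K$ units of flow through a layered graph, with one variable for each edge, direction and position (Gouveia [14], Botton et al. [4]).

For a single path, polyhedral descriptions were studied by Dahl and Gouveia [6] when $L\le3$ and by Dahl et al. [5] when $L=4$. The subgraphs containing $K$ disjoint paths of at most three edges were described by Huygens et al. [18] for $K=2$ and by Bendali et al. [1] for all $K$. Huygens and Mahjoub [17] gave integer formulations for $K=2$ and $L=4$. Bley and Neto [2] proved hardness for $L=4$, but their result needs an unbounded number of paths. For fixed $K$ and $L$, the problem is polynomially solvable.

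The closest work is that of Botton, Fortz and Gouveia [3]. For $L=3$, they prove that the layered relaxation is exact for non-negative costs. When also $K=2$, they obtain the convex hull by adding linearly many inequalities. Their closing question concerns larger $K$. Here we keep $K\ge2$ fixed and increase $L$. Our results for the complete graph with $n$ inner nodes compare with theirs as follows.

| | $K=2$, $L=3$ [3] | $K\ge2$, $L=4$ | $K\ge2$, $L\ge5$ |
|---|---|---|---|
| Number of facets | $O(n^2)$ | $n^{(1+o(1))n}$ | $n^{\Theta(n)}$ |
| Largest coefficient needed | $O(1)$ | $O(1)$ | $2^{\Theta(n)}$ |

Restricting to non-negative costs does not remove the obstruction. For $L\ge4$, exactness still takes exponentially many inequalities. If moreover $K\ge4$, so does any finite approximation guarantee. We know of no earlier superpolynomial bound in the layered variables for fixed $K$ and $L$. The choice of variables matters, since one variable per solution would give a formulation of polynomial size.

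Our upper bounds use representative families, a tool from parameterized algorithms [19, 10]. The gap bounds use the standard combination of a random point and a union bound; see Dey et al. [8] for other lower bounds against a limited number of arbitrary cuts. For $L\ge5$, we reduce to the margins of three-way tables. Eriksson et al. [9] gave exponential facet bounds for these, and De Loera and Onn [7] showed the expressive power of slim tables. The rigid point configurations that we use are inspired by work on tight spans and multiflows [12, 15].

Section 2 recalls the model. Section 3 treats non-negative costs, and Section 4 gives general upper bounds. Sections 5 and 6 deal with the facets for $L=4$ and $L\ge5$.

## 2 Formulation

The graph is complete, with node set $V=N\cup\{o,d\}$ and $|N|=n$. The integers $K\ge2$ and $L\ge4$ are fixed, $n$ is sufficiently large, and implicit constants may depend on $K$ and $L$.

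Unless other ends are specified, a *path* is a simple path from $o$ to $d$ with at most $L$ edges. A *solution* is a set of $K$ edge-disjoint paths. Every path can be completed to a solution by paths $o-v-d$ on unused nodes.

An *arc* $(i,j,l)$, with variable $x^l_{ij}$, stands for edge $\{i,j\}$ traversed from $i$ to $j$ in position $l$. We keep only the arcs that occur in some path. There are at most $Ln^2$ of them. The loop variables at $d$ used in [3] are linear functions of the others and are omitted. The linear relaxation of model (HOP) is

$$\sum_j x^1_{oj}=K,\qquad \sum_i x^l_{iv}=\sum_j x^{l+1}_{vj}\quad(v\in N,\ 1\le l<L), \tag{1}$$

$$\sum_l (x^l_{ij}+x^l_{ji})\le1\quad(i\ne j),\qquad x\ge0. \tag{2}$$

We identify paths and solutions with their incidence vectors, and write $\mathcal P=\mathcal P_n(K,L)$ for the convex hull of the solutions. For $L=4$, this is the integer hull of (HOP). For $L\ge5$, (HOP) also admits walks that repeat a node. Our facet bounds concern simple paths. The bounds of Section 3 hold under either convention, because admitting walks adds no valid inequality and does not change the optimum for non-negative costs.

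The *height* of a facet is the least value of $\|w\|_\infty$ over the integer inequalities $wx\ge\beta$ that define it. Let $f_n(K,L)$ be the number of facets of $\mathcal P$, and let $h_n(K,L)$ be their maximum height.

Every facet of a face $F$ of $\mathcal P$ is the intersection of $F$ with a facet of $\mathcal P$. Lower bounds can therefore be proved on faces, and the next lemma transfers them to larger parameters.

**Lemma 1** *Let $F$ be a face of $\mathcal P_n(K,L)$ whose vertices use altogether $k$ edges at $o$. If $K'\ge K$, $L'\ge L$ and $n'\ge n+k(L'-L)+K'-K$, then $\mathcal P_{n'}(K',L')$ has a face affinely isomorphic to $F$.*

*Proof* Replace each of the $k$ first arcs by a chain through $L'-L$ new nodes, and delay all later arcs by $L'-L$ positions. Add $K'-K$ paths $o-v-d$ on new nodes and fix their variables to one. Fix all arcs not obtained in these ways to zero. The resulting face is isomorphic to the face of $\mathcal P_n(K,L)$ on which the other first arcs vanish, and $F$ is a face of the latter. □

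## 3 Properties of the formulation for non-negative costs

A *relaxation* is a finite system of inequalities valid for $\mathcal P$, including $x\ge0$. The coefficients are arbitrary real numbers, but they do not depend on the costs. The *size* is the number of inequalities, with equations counted twice. The *gap* is the least $g\le\infty$ such that, for all non-negative edge costs, the integer optimum is at most $g$ times the optimum of the relaxation.

We first show that a small relaxation contains a point of a prescribed form.

**Lemma 2** *Let $M$ be a set of $rm$ elements, let $\lambda,\kappa>0$, and put $\eta=\kappa/(\lambda+\kappa)$. Suppose that the vectors $D$ and $R_i(v)$, for $1\le i\le r$ and $v\in M$, satisfy*

$$D+\lambda\sum_iR_i(v)+\kappa\sum_iR_i(u_i)\in\mathcal P\qquad\text{for all }v,u_1,\dots,u_r\in M. \tag{3}$$

*Then every relaxation of size less than $\exp(2\eta^2m/r^2)$ contains the point*

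$$z=D+\frac{\lambda+\kappa}{m}\sum_i\sum_{v\in M_i}R_i(v)$$

*for some partition of $M$ into sets $M_1,\dots,M_r$ of size $m$.*

*Proof* Split $M$ into $m$ groups of $r$ elements. In each group independently, send one element to each $M_i$ by a uniformly random bijection.

Fix a valid inequality $wx\ge\beta$, and define

$$\mu_i=\min_{v}wR_i(v),\qquad \sigma_i(v)=wR_i(v)-\mu_i\ge0,\qquad \Delta=\frac{\beta-wD-(\lambda+\kappa)\sum_i\mu_i}{\lambda}.$$

Taking minimizers for the $u_i$ in (3) gives $\sum_i\sigma_i(v)\ge\Delta$ for every $v$. The point $z$ violates the inequality exactly when

$$\frac1m\sum_i\sum_{v\in M_i}\sigma_i(v)<(1-\eta)\Delta. \tag{4}$$

This is impossible if $\Delta\le0$. Otherwise, decrease the numbers $\sigma_i(v)$, keeping them non-negative, until $\sum_i\sigma_i(v)=\Delta$ for every $v$. This can only make (4) more likely.

The contributions of the groups to the double sum are now independent, lie in $[0,r\Delta]$ and have mean $\Delta$. By Hoeffding's inequality [16], their average is below $\Delta-\eta\Delta$ with probability at most $\exp(-2\eta^2m/r^2)$. A union bound over the relaxation completes the proof. □

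**Theorem 1** *Let $L\ge4$, $0<\varepsilon<1$ and $n'=n-K-6L$.*

1. *For $K=2$, every relaxation of size less than $\exp(\varepsilon^2n'/4)$ has gap at least $2/(1+\varepsilon)$.*
2. *For $K=3$, every relaxation of size less than $\exp(\varepsilon^2n'/4)$ has gap at least $1/\varepsilon$.*
3. *For $K\ge4$, every relaxation of size less than $\exp(n'/54)$ has infinite gap.*

*In each case, costs in $\{0,1\}$ suffice.*

*Proof* Assume first that $L=4$ and $K\le4$. We use a folklore example of the failure of Menger's theorem for short paths. *Block $i$* consists of $o$, $d$, four private nodes $a_i,s_i,t_i,b_i$ and a private node set $M_i$. Its edges are those of $o-s_i-t_i-d$ and of the detours

$$o-a_i-s_i,\qquad s_i-v-t_i\quad(v\in M_i),\qquad t_i-b_i-d.$$

A path in the block takes at most one detour, so it uses at least two edges of $o-s_i-t_i-d$. Hence no block contains two edge-disjoint paths.

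We take $K-1$ blocks. Their edges have cost zero, and all other edges have cost one unless stated otherwise. The integer optimum is then at least one. The sets $M_i$ will be chosen by Lemma 2 from a common set $M$. For $v\in M$, define the paths

$$A_i=o-a_i-s_i-t_i-d,\qquad B_i=o-s_i-t_i-b_i-d,\qquad R_{ij}(v)=o-s_i-v-t_j-d.$$

If $i\ne j$, then $A_i$, $B_j$ and $R_{ij}(v)$ are edge-disjoint. Moreover, for every permutation $\pi$ of the blocks,

$$\sum_iR_{i\pi(i)}(v)=\sum_iR_{ii}(v). \tag{5}$$

*Case $K=4$.* Take $r=3$, $R_i=R_{ii}$, $\lambda=\kappa=1/3$ and $D=\frac13\sum_i(A_i+B_i)$. By (5), the vector in (3) is the average of the three solutions

$$A_i+B_j+R_{ij}(v)+R_{kk}(u_k),\qquad (i,j,k)=(1,2,3),\ (2,3,1),\ (3,1,2).$$

Lemma 2 applies with $\eta=1/2$, and its point $z$ has cost zero.

*Case $K=3$.* Take $r=2$, $R_i=R_{ii}$, $\lambda=(1-\varepsilon)/2$ and $\kappa=\varepsilon$, so that $\eta\ge\varepsilon$. Let $P_0$ be the path $o-d$, and let $D=\lambda\sum_i(A_i+B_i)+\varepsilon P_0$. The vector in (3) is the convex combination, with weights $\lambda,\lambda,\varepsilon$, of the solutions

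$$A_1+B_2+R_{12}(v),\qquad A_2+B_1+R_{21}(v),\qquad P_0+R_1(u_1)+R_2(u_2).$$

The point $z$ has cost $\varepsilon$.

*Case $K=2$.* Keep the last values of $r,\lambda,\kappa$. Let $R_1=R_{11}$, $R_2(v)=o-a_1-v-b_1-d$ and $D=\lambda(A_1+B_1)$. Now (3) follows from the solutions

$$A_1+(o-s_1-v-b_1-d),\qquad B_1+(o-a_1-v-t_1-d),\qquad R_1(u_1)+R_2(u_2).$$

Give cost zero also to the edges $\{a_1,v\}$, $v\in M_2$. They are pendant in the zero-cost graph, so the integer optimum is still at least one. The point $z$ has cost $\lambda+\kappa=(1+\varepsilon)/2$.

For $L>4$, replace each edge $\{o,a_i\}$ and $\{o,s_i\}$ of the construction by a zero-cost chain through $L-4$ new nodes. For $K>4$, add $K-4$ private zero-cost paths of two edges to the construction and to $D$. In all cases we can take $rm\ge n'$, which gives the stated sizes. □

For relaxations of polynomial size, we may take $\varepsilon=O(\sqrt{\log n/n})$. The gap is then at least $2-o(1)$ for $K=2$, and $\Omega(\sqrt{n/\log n})$ for $K=3$. For $K\ge4$, such a relaxation remains feasible on some subgraph that contains no solution.

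## 4 Upper bounds for fixed K and L

### 4.1 Two tools

The first lemma is the standard bound on weighted representative families [10]. We recall its proof.

**Lemma 3** *Consider finitely many objects, each with a real weight and a support of at most $p$ elements. For every $q$, there is a subfamily of at most $\binom{p+q}{p}$ objects with the following property. Whenever a set $Z$ of at most $q$ elements is disjoint from some support, the subfamily contains a lightest object whose support is disjoint from $Z$.*

*Proof* Take a minimal subfamily with this property, and list its supports $S_1,\dots,S_k$ by non-decreasing weight. By minimality, for each $i$ there is a set $Z_i$ for which object $i$ is the only suitable member. Thus $S_i\cap Z_i=\emptyset$, and $S_j\cap Z_i\ne\emptyset$ for $j<i$. The skew Bollobás theorem [11] states that such a sequence of pairs, with $|S_i|\le p$ and $|Z_i|\le q$, has length at most $\binom{p+q}{p}$. □

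We call such a subfamily *representative*.

**Lemma 4** *Suppose that $wx\ge\beta$ defines a facet $F$ of $\mathcal P$ and that $(w,\beta)=\Gamma\theta$, where $\Gamma$ is an integer matrix with $k$ columns and with rows of $\ell_1$-norm at most $c$. Put $c'=(KL+1)c$. Then $F$ is defined by $\Gamma\theta'$ for an integer vector $\theta'$ with $\|\theta'\|_\infty\le(c')^k$. Moreover, $\theta'$ can be taken from a list of at most $2k(2k+1)^{c'k}$ vectors that depends only on $k$ and $c'$.*

*Proof* Require that the inequality $\Gamma\theta'$ hold with equality at each vertex of $F$. This is a homogeneous integer system in $\theta'$, with rows of $\ell_1$-norm at most $c'$. It is equivalent to a subsystem of at most $k$ rows, and there are at most $(2k+1)^{c'k}$ such subsystems.

For each subsystem, fix a basis of its solution space by Cramer's rule. The nonzero entries are minors up to sign, so they are bounded by $(c')^k$. The vector $\theta$ solves the system, and $\Gamma\theta$ is not an equation of $\mathcal P$. Hence some basis vector also gives an affine function that vanishes on $F$ but not on $\mathcal P$. Up to sign, it defines $F$. □

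### 4.2 Relaxations with finite gap

The next result shows that the exponential order in Theorem 1(3) is best possible.

**Proposition 1** *There is a relaxation of size $2^{O(n)}$ with gap at most $KL$.*

*Proof* For each maximal edge set $H$ that contains no solution, require that the variables of the edges outside $H$ sum to at least one. If the integer optimum is $\gamma>0$, the edges of cost less than $\gamma/(KL)$ lie in such a set $H$. The gap is therefore at most $KL$, and it remains to count the sets $H$.

For $1\le j<K$, let $\mathcal Q_j$ be a representative family for the sets of $j$ edge-disjoint paths in $H$. We use zero weights, edge sets as supports, and $p=q=KL$. Let $C$ consist of $o$, $d$ and all nodes used by these families, so that $|C|=O(1)$. Let $E_C$ be the set of edges with both ends in $C$.

For $c\in C$, let $\delta_c(v)$ be the distance from $c$ to $v$ in $H\setminus E_C$, truncated at $L+1$. Define

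$$H'=(H\cap E_C)\cup\big\{\{u,v\}\notin E_C:\ |\delta_c(u)-\delta_c(v)|\le1\text{ for all }c\in C\big\}\supseteq H.$$

Every path $P$ in $H'$ has a *substitute* in $H$, that is, a path whose edges in $E_C$ all belong to $P$. Indeed, a maximal subpath of $P$ outside $E_C$ has ends $c,c'\in C$ and at least $\delta_c(c')$ edges. Replace each such subpath by a shortest connection in $H\setminus E_C$, and remove cycles.

Suppose that $H'$ contains a solution $P_1,\dots,P_K$. Starting with $Q_0=\emptyset$, we construct $Q_j\in\mathcal Q_j$ edge-disjoint from $P_{j+1},\dots,P_K$. Since $Q_{j-1}$ lies in $E_C$, it forms with the substitute of $P_j$ a set of $j$ edge-disjoint paths in $H$. This set avoids the edges of $P_{j+1},\dots,P_K$ that lie in $E_C$. For $j<K$, representativity gives $Q_j$. For $j=K$, we obtain a solution in $H$, a contradiction.

By maximality, $H=H'$. So $H$ is determined by $C$, $H\cap E_C$ and the functions $\delta_c$, for which there are $2^{O(n)}$ choices. □

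### 4.3 Facets

Given a facet, we call the solutions on it *tight*. The facet is *trivial* if some arc belongs to no tight solution. It is then defined by a non-negativity constraint. There are at most $Ln^2$ trivial facets, and they have height one.

**Proposition 2** *We have $h_n(K,L)\le2^{O(n)}$ and*

$$\log f_n(K,L)\le\big(6K^2L^4(3K)^{2L}+o(1)\big)\,n\log n.$$

*Proof* Let $wx\ge\beta$ define a non-trivial facet $F$. Using the weights $w$, choose a representative family for each of the following collections:

- for each $v\in N$ and $l<L$, the prefixes of paths that reach $v$ after exactly $l$ edges;
- for each $v\in N$ and $l<L$, the suffixes of paths that leave $v$ in position $l+1$;
- the sets of $K-1$ edge-disjoint paths.

The support of a prefix or suffix consists of its edges and inner nodes, and we take $p=2L$ and $q=KL$. In the last collection, supports are edge sets, $p=(K-1)L$ and $q=L$. Each family has at most $\rho=\binom{(K+2)L}{2L}\le(3K)^{2L}$ members. The set $S$ of all arcs that they use therefore satisfies $|S|\le3L^2\rho n$.

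For an arc $e\notin S$, take a tight solution containing $e$, and make three replacements.

1. Replace the prefix before $e$, if any, by a lightest representative that avoids the edges of the other paths and the nodes after $e$.
2. Replace the suffix after $e$ in the same way, avoiding the nodes of the new prefix.
3. Replace the other $K-1$ paths by a lightest representative that is edge-disjoint from the new path.

No step increases the weight. We obtain a tight solution in which $e$ is the only arc outside $S$. Consequently, every inequality $w'x\ge\beta'$ defining $F$ satisfies

$$w'_e=\beta'-\min\{w'(X-e):\ X\text{ is a solution with }X\setminus S=\{e\}\}, \tag{6}$$

where $X-e$ is $X$ without the arc $e$.

These tight solutions also express $(w,\beta)$ as $\Gamma\theta$, where $\theta=(w|_S,\beta)$ and the rows of $\Gamma$ have $\ell_1$-norm at most $KL$. Lemma 4, with $k=|S|+1$, gives the bound on the height.

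By (6), the facet is determined by $S$ and the vector $\theta'$ of Lemma 4. There are at most $(Ln^2+1)^{3L^2\rho n}$ choices of $S$. Hence $\log f_n(K,L)\le(2+c'+o(1))\,3L^2\rho\,n\log n$, where $2+c'=2+(KL+1)KL\le2K^2L^2$. □

## 5 The K edge-disjoint 4-paths polyhedron

### 5.1 A large family of facets

**Proposition 3** *For $n\ge6$, we have $f_n(2,4)\ge(n-3)^{n-2}$.*

*Proof* Write $N=M\cup\{s,t\}$ with $|M|=n-2$. Allow only the arcs of $Q=o-s-t-d$, of $Q'=o-t-s-d$, and of the paths

$$o-a-v-b-d,\qquad v\in M,\quad a\in M\cup\{s\},\quad b\in M\cup\{t\}.$$

Impose also $x^2_{st}+x^2_{ts}=1$. This defines a face $F$. Each vertex of $F$ consists of one displayed path together with $Q$ or $Q'$. The choice $Q'$ is always possible, and $Q$ is possible exactly when $a,b\in M$.

For a map $\varphi:M\to M$ without fixed points, consider the inequality

$$x^2_{st}+\sum_{v\in M}\big(x^2_{sv}+x^2_{\varphi(v)v}+x^3_{v\varphi(v)}+x^3_{vt}\big)\le2. \tag{7}$$

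The sum over $v$ is at most two at every vertex of $F$. When $Q$ is used, it is at most one, because $a\ne b$. So (7) is valid for $F$. It is strict when $Q$ is used and $a,b\ne\varphi(v)$.

On the vertices of $F$, any affine function can be written as $p_v(a)+q_v(b)+\zeta x^2_{st}$ with $q_v(t)=0$. Suppose that it vanishes wherever (7) is tight. The vertices with $Q'$ and $(a,b)=(s,t)$, $(\varphi(v),t)$, $(s,\varphi(v))$ give

$$p_v(s)=p_v(\varphi(v))=q_v(\varphi(v))=0.$$

The tight vertices with $Q$ then give $p_v(u)=q_v(u)=-\zeta$ for all $u\in M\setminus\{v,\varphi(v)\}$. The function is therefore a multiple of the slack of (7), and (7) defines a facet of $F$.

Finally, $\varphi(v)$ is the only node common to all pairs $\{a,b\}$ that are tight with $Q$ and $v$. So the $(n-3)^{n-2}$ maps give distinct facets. □

### 5.2 The structure of all facets

In (7), each middle node chooses one partner. We show that this freedom accounts for the number of facets, up to a factor $2^{O(n)}$.

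**Theorem 2** *For every fixed $K\ge2$,*

$$(n-K-1)^{n-K}\le f_n(K,4)\le2^{O(n)}n^n\qquad\text{and}\qquad h_n(K,4)=O(1).$$

*Proof* The lower bound follows from Proposition 3 and Lemma 1.

Let $wx\ge\beta$ define a non-trivial facet $F$. By (1), we may assume that the inequality is *normal*, meaning that the coefficients of $x^1_{ov}$, $x^3_{vd}$ and $x^4_{vd}$ are zero for all $v\in N$.

For $v\in N$, let $p_v(a)$ and $q_v(b)$ be the coefficients of $x^2_{av}$ and $x^3_{vb}$. Here $a\in N\setminus\{v\}$ and $b\in(N\cup\{d\})\setminus\{v\}$. For $a\ne b$, let $P(a,v,b)$ be the path that contains these two arcs. Its weight is $p_v(a)+q_v(b)$.

Let $\mathcal Q$ be a representative family of sets of $K-1$ edge-disjoint paths, as in Proposition 2. Let $C$ be the set of its nodes, so that $|C|=O(1)$. Put

$$\theta_Q=\beta-wQ,\qquad \mu(P)=\max\{\theta_Q:\ Q\in\mathcal Q\text{ is edge-disjoint from }P\}.$$

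Then $wP\ge\mu(P)$ for every path $P$. Equality holds exactly when $P$ belongs to a tight solution, in which case we call $P$ tight.

Give each node of $C$ its own type, and give all other nodes one common type. The members of $\mathcal Q$ only use edges within $C$. Hence $\mu(P(a,v,b))$ depends only on $v$ and on the types of $a$ and $b$.

*Claim. For each $v$ there is a node $\varphi(v)\in N$ such that $p_v$ and $q_v$ are both constant on $N\setminus(C\cup\{v,\varphi(v)\})$.*

Every arc lies on a tight path, so

$$p_v(a)=\max_{b\ne a}\big(\mu(P(a,v,b))-q_v(b)\big).$$

For all $a\notin C$, the same function of $b$ is being maximized, and only the excluded value changes. Thus $p_v$ is constant outside $C$, with at most one exception $a^*$. Such an exception is the unique maximizer of that function. In the same way, $q_v$ has at most one exception outside $C$. If $a^*$ exists, then $q_v(a^*)<q_v(b)$ for every other $b\notin C$, so $a^*$ is also the exception for $q_v$. This proves the claim. We call the nodes of $N\setminus(C\cup\{v,\varphi(v)\})$ *ordinary* for $v$.

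Let $T_v$ be the bipartite graph with the possible nodes $a$ on the left and the possible nodes $b$ on the right, and with an edge $ab$ whenever $P(a,v,b)$ is tight. There are two cases.

*Case 1: some $T_v$ is disconnected.* Let $A$ and $B$ be the sides of a component. The equation

$$\sum_{a\in A}x^2_{av}=\sum_{b\in B}x^3_{vb}$$

holds on $F$. The bipartite graph of all pairs $a\ne b$ is connected, so some path violates this equation. Its completion by two-edge paths violates it too. Hence the equation determines $F$, and $F$ has height one. There are at most $n4^n$ such facets.

*Case 2: every $T_v$ is connected.* A shortest path in $T_v$ has at most three ordinary left nodes. Indeed, suppose that $a_1,\dots,a_4$ are such nodes, in this order, and let $b$ follow $a_1$. One of $a_3,a_4$ differs from $b$. By the claim it is adjacent to $b$, which gives a shortcut. Thus $T_v$ has diameter $O(1)$.

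On each edge of $T_v$, the sum $p_v(a)+q_v(b)$ equals some $\theta_Q$. Starting from $q_v(d)=0$, we can therefore write every $p_v(a)$ and $q_v(b)$ as an alternating sum of $O(1)$ numbers $\theta_Q$. The remaining coefficients, those of $x^1_{od}$ and $x^2_{ad}$, are weights of tight paths, so each equals some $\theta_Q$.

Lemma 4 now applies to $\theta=((\theta_Q)_{Q\in\mathcal Q},\beta)$, with $k,c=O(1)$. It gives a normal inequality that defines $F$ and has bounded integer coefficients. Apply the claim to this new inequality. It is specified by a set $C$ of bounded size, a map $\varphi:N\to N$, and $O(1)$ bounded integers per node. This leaves at most $2^{O(n)}n^n$ possibilities. □

## 6 The K edge-disjoint L-paths polyhedron for L ≥ 5

Let $U$ and $W$ be disjoint sets of size $m$. The *triangle polyhedron* $T(r,m)$ is the convex hull of the edge incidence vectors of the triangles $(i,u,v)$ in the complete tripartite graph with parts $\{1,\dots,r\}$, $U$ and $W$. It is the polytope of two-way margins associated with the cone studied in [9]. We find it as a face of $\mathcal P$ in Subsection 6.1, construct facets of it in Subsection 6.2, and conclude in Subsection 6.3.

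### 6.1 Reduction to the triangle polyhedron

**Proposition 4** *Let $L\ge5$ and $r=\max\{3,2^{\lfloor L/4\rfloor-1}\}$. Then $\mathcal P_n(K,L)$ has a face affinely isomorphic to $T(r,m)$, with $m=n/2-O(1)$.*

*Proof* By Lemma 1, it suffices to treat $K=2$, with $L=5$ or with $L=4k+4$ and $k\ge2$. In each case we construct a face, on $U\cup W$ and $O(1)$ further nodes, whose vertices are indexed by all triples $(i,u,v)$ and have the following form:

- one path enters $u\in U$ from a node specific to $i$, goes to $v\in W$, and leaves to a node specific to $i$;
- all other arcs of the solution depend only on $i$.

The variables of the arcs meeting $U\cup W$ then form a vertex of $T(r,m)$, and all other variables are linear functions of them. This gives the isomorphism.

*Case $L=5$.* Allow only the arcs of

$$Q_1=o-a_1-s-t-b_1-d,\qquad Q_2=o-a_2-t-s-b_2-d,$$

and of the paths $o-a-u-v-b-d$ with $a\in\{a_1,a_2,c\}$, $u\in U$, $v\in W$ and $b\in\{b_1,b_2,c\}$. Impose $x^3_{st}+x^3_{ts}=1$.

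Give weight $1$ to the arcs from $a_2$ to $U$ and from $W$ to $b_2$. Give weight $-1$ to the arcs from $a_1$ to $U$ and from $W$ to $b_1$. Give weight $3$ to the arc $(t,s,3)$, and weight zero to the rest. Since paths are simple, $(a,b)\ne(c,c)$. The possibilities are as follows.

| Other path | $Q_1$ | $Q_1$ | $Q_1$ | $Q_2$ | $Q_2$ | $Q_2$ |
|---|---|---|---|---|---|---|
| $(a,b)$ | $(a_2,c)$ | $(c,b_2)$ | $(a_2,b_2)$ | $(a_1,b_1)$ | $(a_1,c)$ | $(c,b_1)$ |
| Weight | 1 | 1 | 2 | 1 | 2 | 2 |

The three cases of minimum weight have distinct nodes $a$ and distinct nodes $b$. They form the required face with $r=3$.

*Case $L=4k+4$.* Take two complete binary trees, with nodes $a(\sigma)$ and $b(\sigma)$ indexed by the binary words of length at most $k$, and two further nodes $s,t$. For a word $\sigma$ of length $k$, let $\sigma_j$ be its prefix of length $j$. Let $\sigma'_j$ be that prefix with its last bit changed. For words $\sigma,\tau,\pi$ of length $k$, allow only the arcs of the *direct* paths

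$$o,\ a(\sigma_0),a(\sigma_1),\dots,a(\sigma_k),\ u,\ v,\ b(\tau_k),\dots,b(\tau_0),\ t,\ d,$$

where $u\in U$ and $v\in W$, and of the *guard* paths

$$o,\ s,\ a(\pi_0),a(\pi'_1),a(\pi_1),\dots,a(\pi'_k),a(\pi_k),\ b(\pi_k),b(\pi'_k),\dots,b(\pi_1),b(\pi'_1),b(\pi_0),\ d.$$

Their lengths are $2k+6\le L$ and $4k+4=L$.

A direct path reaches depth $j$ of the first tree after $j+1$ edges, and a guard path reaches it strictly later. A direct path reaches depth $k-j$ of the second tree after $k+4+j$ edges, whereas a guard path needs at least $2k+3+2j$, which is larger. So the two kinds share no inner node of the layered graph, and every path on the allowed arcs is a direct path or a guard path. Only two edges leave $o$, so a solution has one path of each kind.

In each tree, the guard path uses precisely the tree edges that branch off the route from the root to leaf $\pi$. The two paths are therefore edge-disjoint exactly when $\sigma=\tau=\pi$. This gives the required face with $r=2^k$. □

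### 6.2 Facets of the triangle polyhedron

**Lemma 5** *For fixed $r\ge3$, the polyhedron $T(r,m)$ has at least $m^{((r-1)/2-o(1))m}$ facets. For one of its facets, two vertices have positive slacks in the ratio $2^{\lfloor(m-2)/3\rfloor}$.*

*Proof* Index both $U$ and $W$ by $1,\dots,m$. Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$, and let $\mathbf 1$ be their sum. Take points $z_1=0$, $z_2=e_r$, $z_3,\dots,z_m$ in $\mathbb R^r/\mathbb R\mathbf 1$, and define

$$\sigma(i,u,v)=\max_j(z_v-z_u)_j-(z_v-z_u)_i\ge0.$$

This is a sum of terms that each depend on at most two of $i,u,v$. Hence it is the slack of a valid inequality, and it is not identically zero.

On the vertices, any affine function has the form $\tau(i,u,v)=\gamma_{uv}+(p_u)_i-(q_v)_i$. Suppose that $\tau$ vanishes wherever $\sigma$ does. Since $\sigma(i,u,u)=0$ for all $i$, we have $p_u=q_u$ modulo $\mathbf 1$. Using both $(u,v)$ and $(v,u)$, we obtain

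$$(p_v-p_u)_i=(p_v-p_u)_j\quad\text{if } i,j\text{ both maximize, or both minimize, the coordinates of }z_v-z_u. \tag{8}$$

From now on we work modulo $\mathbf 1$. By (8), if $z_v-z_u$ is a multiple of a $0/1$ vector, then $p_v-p_u$ is a multiple of the same vector. In particular, there is $t\in\mathbb R$ such that $p'_u=p_u-p_1-tz_u$ vanishes for $u=1,2$. The vectors $p'_u$ also satisfy (8).

Call $z_u$ *pinned* if these conditions force $p'_u=0$. Suppose that all points are pinned. Then $\tau-t\sigma$ does not depend on $i$, and for each $(u,v)$ it vanishes for some $i$. So $\tau=t\sigma$, and $\sigma\ge0$ defines a facet. This facet determines $\sigma$ up to scaling. It therefore determines all the points, since $z_1$ and $z_2$ are fixed.

For $i<r$, the directions $e_i$, $e_r$ and $e_i+e_r$ are pairwise independent, because $r\ge3$. Thus a point is pinned if it is joined to two pinned points along two different ones of these directions.

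To count facets, put $k=\lfloor\sqrt m/\log m\rfloor$. Reserve $o(m)$ fixed indices for the points of the grids

$$\{\alpha e_i+\alpha'e_r:\ \alpha\in\{0,\dots,2k\},\ \alpha'\in\{0,\dots,k\}\},\qquad i<r.$$

Each grid is triangulated by its three directions. Starting from $0$ and $e_r$, its points are pinned one triangle at a time.

Choose each remaining point freely in the form $y=\sum_{i<r}y_ie_i$, with $y_i\in\{0,\dots,k\}$. For the grid point $g=(y_i+k)e_i+ke_r$, both $i$ and $r$ maximize the coordinates of $g-y$. Applying (8) for every $i<r$ shows that $y$ is pinned. We obtain $(k+1)^{(r-1)(m-o(m))}$ facets, as claimed.

For the second statement, suppose that $0$ and $\alpha e_r$ are pinned. The three additional points

$$\alpha(e_1+e_r),\qquad\alpha(e_1+2e_r),\qquad2\alpha e_r$$

are then pinned in this order. Start with $\alpha=1$, perform this step $j=\lfloor(m-2)/3\rfloor$ times, and place any remaining points at $0$. For $i=1$ and $u=1$, the slack is $1$ when $z_v=e_r$, and it is $2^j$ when $z_v=2^je_r$. □

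### 6.3 Number and height of the facets

**Theorem 3** *Let $K\ge2$ and $L\ge5$ be fixed, and let $r=\max\{3,2^{\lfloor L/4\rfloor-1}\}$. Then $h_n(K,L)=2^{\Theta(n)}$ and*

$$\frac{r-1}{4}-o(1)\ \le\ \frac{\log f_n(K,L)}{n\log n}\ \le\ 6K^2L^4(3K)^{2L}+o(1).$$

*Proof* The upper bounds are Proposition 2. The lower bound on $f_n$ follows from Proposition 4 and Lemma 5.

The last facet constructed in Lemma 5 is induced by a facet of $\mathcal P$. Let $h$ be the height of that facet, and take an integer inequality attaining it. Every solution has at most $KL$ arcs, so the slacks of the solutions are integers between $0$ and $2KLh$. Two positive slacks have ratio $2^{\lfloor(m-2)/3\rfloor}$, where $m=n/2-O(1)$. Hence $h\ge2^{n/6-O(1)}$. □

For fixed $K$, both bounds on the constant in the exponent of $f_n$ grow exponentially with $L$.

## 7 Conclusion

In the hop-indexed variables, the hop limit three in the results of [3] cannot be raised for any fixed $K\ge2$. A fourth hop makes exponentially many inequalities necessary, even for non-negative costs. For simple paths, a fifth hop also forces exponentially large coefficients in any complete description with integer coefficients.

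Two questions remain. First, for $K\ge4$, Theorem 1 and Proposition 1 show that the least size of a relaxation with finite gap is $2^{\Theta(n)}$. For $K=2$ and $K=3$, we only have lower bounds on the best gap attainable in polynomial size. Second, the structure found in Theorem 2 suggests looking for an explicit list of the facet classes for $K=2$ and $L=4$.
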